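# Wigner Negativity Without a Threshold for Quantum Systems with Weak Periodic Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the invariant Wigner function of a stable linear quantum system stays nonnegative under a sufficiently weak sector bounded perturbation of the Hamiltonian. For $\varepsilon$ times any fixed non-constant trigonometric polynomial in the quadratures, such as a Josephson cosine, it does not. At any temperature, it takes negative values for all sufficiently small $\varepsilon>0$. Its minimum is $-\exp[-(c+o(1))\log^2(1/\varepsilon)]$, with an explicit constant $c$. When the diffusion matrix is positive definite, we also prove negativity at small $\varepsilon$ for every non-constant periodic potential of one quadrature with a Lipschitz derivative. In that setting, the worst case negativity over $2\pi$-periodic potentials with an $\varepsilon$-Lipschitz derivative has exact order $\varepsilon/\log^2(1/\varepsilon)$.

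## I. Introduction

A common model of an uncertain open quantum system has linear coupling operators and a Hamiltonian $H_1+H_2$. Here $H_1$ is quadratic, and $H_2$ is known only to satisfy a sector bound and a Lipschitz condition; see [2]. The paper [1] derives an LMI bound on a non-quadratic cost for such systems and applies it to a Josephson junction in a cavity. Its motivation is that the nonlinearity may produce a non-classical state, which a cost such as the Wigner function could detect.

This raises a question about the systems themselves. Small gain conditions describe a regime in which damping dominates the nonlinearity. Can the invariant Wigner function be negative in that regime, or must the nonlinearity first exceed a threshold set by the damping and the temperature?

Several results suggest a threshold. Hudson's theorem [3] forces negativity only for pure non-Gaussian states. For quadratic Hamiltonians, noise can make every Wigner function nonnegative in finite time [4], [5]. The driven, damped Kerr oscillator has a strictly positive invariant Wigner function [6], [7]. The paper [8] asks whether anharmonicity alone can stabilize sizable negative regions, and finds numerically that they practically vanish for a Duffing oscillator. For an oscillator with gain and loss, [9] obtains stationary negativity from a potential perturbation, subject to a threshold condition derived in a few-level approximation.

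In the other direction, a weak Kerr nonlinearity can generate non-classical states when it is assisted by strong tuned drives [10]. Also, a noiseless cubic phase gate makes any thermal state Wigner negative [11].

The closest work on invariant states is [12]–[14]. The paper [12] proves existence and exponential attraction for small perturbations of the harmonic Wigner–Fokker–Planck equation. The papers [13], [14] give a formal perturbation series for the invariant Wigner function and compute its first correction. However, the first correction does not decide the sign. For a cosine, all terms of the series have the same order in $\varepsilon$ at the place where the first correction begins to compete with the Gaussian.

In this paper, we sum the series in that region and show that there is no threshold.

- Theorem 1 treats trigonometric polynomial perturbations of any stable linear system and gives the sharp exponent of the negativity.
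- Theorem 2 treats periodic potentials of one quadrature with a Lipschitz derivative, assuming positive definite diffusion.
- Theorem 3, under the same assumptions, gives a guaranteed lower bound on the Wigner function over the whole uncertainty set, and shows that its order is optimal.

To our knowledge, these are the first results on the sign of the invariant Wigner function for these classes of systems. All of them concern sufficiently weak perturbations, and we make no claim about strong ones.

## II. Quantum Systems with Trigonometric Perturbations

We consider $n$ modes with quadrature vector $\hat x$, Hamiltonian $H_1+\varepsilon V$, and coupling operators linear in $\hat x$. Thermal baths are included in this description. For $\varepsilon=0$, the Wigner function, normalized to have integral one, satisfies
$$\partial_tW=-\nabla\cdot(AxW)+\tfrac12\nabla\cdot D\nabla W,\qquad D\ge0. \tag{1}$$
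Throughout, **$A$ is assumed to be Hurwitz**.

The invariant covariance matrix $\Sigma$ is that of a quantum state, so $\Sigma>0$. We replace $\hat x$ by $\Sigma^{-1/2}\hat x$. Then $D=-(A+A^T)$, the nominal invariant Wigner function is
$$\varphi(x)=(2\pi)^{-n}e^{-|x|^2/2},$$
and $[\hat x_j,\hat x_l]=i\Theta_{jl}$ with $\Theta$ antisymmetric and invertible. For $y\ne0$, the function $|e^{At}y|^2$ is nonincreasing and analytic, and it tends to zero. Hence
$$\|e^{At}\|<1\qquad(t>0). \tag{2}$$

The perturbation Hamiltonian is
$$V=\sum_{k\in\Lambda}c_ke^{ik\cdot\hat x},\qquad c_{-k}=\bar c_k\neq0,\qquad \sum_{k}(1+|k|)|c_k|\le Q<\infty, \tag{3}$$
where $\Lambda=-\Lambda$ is a countable subset of $\mathbb R^{2n}\setminus\{0\}$. Put $b_k=-\Theta k/2$, so that $k\cdot b_k=0$.

Left and right multiplication of a density operator by $e^{ik\cdot\hat x}$ send $W$ to $e^{ik\cdot x}W(x-b_k)$ and $e^{ik\cdot x}W(x+b_k)$, respectively. Thus the perturbation adds $\varepsilon KW$ to the right side of (1), where
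$$(Kg)(x)=\sum_{k\in\Lambda}\sum_{s=\pm1}(-is\,c_{sk})\,e^{isk\cdot x}g(x-b_k). \tag{4}$$

By Lemma 1 below, for small $\varepsilon$ there is a unique invariant state, and it attracts all states. We denote its Wigner function by $W_\varepsilon$. Up to a fixed positive factor, $W_\varepsilon(x)$ is the long time average of the parity operator displaced to $x$, and so it is a non-quadratic cost of the kind suggested in [1]. We define
$$\mathcal N(\varepsilon)=\sup_x\,(-W_\varepsilon(x))_+,\qquad \ell=\log(1/\varepsilon).$$
The letters $c,C$ denote positive constants independent of $\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\downarrow0$.

**Theorem 1.** *Suppose that $A$ is Hurwitz and that $\Lambda$ is finite and nonempty. Let $\beta=\max_{k\in\Lambda}|b_k|$. Then $\mathcal N(\varepsilon)>0$ for all sufficiently small $\varepsilon>0$, and*
$$\lim_{\varepsilon\downarrow0}\frac{\log\mathcal N(\varepsilon)}{\ell^2}=-\frac1{2\beta^2}. \tag{5}$$
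*Furthermore, let $0<\eta<1$. For all sufficiently small $\varepsilon$, $W_\varepsilon$ is positive on the ball $|x|\le(1-\eta)\ell/\beta$ and takes a negative value in the ball $|x|\le(1+\eta)\ell/\beta$.*

The proof also gives the limiting shape of the negative fringes; see (13). It uses three lemmas. The first is a spectral gap argument of the type used in [12]. We write $P_t$ and $U_t$ for the nominal and perturbed evolutions of Wigner functions.

**Lemma 1.** *There are $\varepsilon_0,c,C>0$, depending only on the nominal system and $Q$, such that the following holds for $0\le\varepsilon\le\varepsilon_0$. Every density operator converges in trace norm to the same invariant state, and*
$$\|W_\varepsilon-U_t\varphi\|_\infty\le Ce^{-ct}.$$

*Proof.* Let $\mathcal X$ be the space of continuous functions vanishing at infinity for which
$$\|g\|=\|(1+|x|)g\|_1+\|g\|_\infty<\infty.$$
The operator $K$ is bounded on $\mathcal X$, and $\int Kg=0$.

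Let $G_t$ be the centred Gaussian density with covariance $I-e^{At}e^{A^Tt}$. If $\int g=0$, then
$$P_tg(x)=\int\big[G_t(x-e^{At}y)-G_t(x)\big]g(y)\,dy .$$
By (2), $\|G_t(\cdot-a)-G_t\|\le C|a|$ uniformly in $t\ge1$. Hence some $P_{t_0}$ has norm at most $1/4$ on functions of integral zero. Since $\|U_{t_0}-P_{t_0}\|\le C\varepsilon$, for small $\varepsilon$ we obtain $\|U_tg\|\le Ce^{-ct}\|g\|$ on this subspace.

Apply this to $U_s\varphi-\varphi$ for $0\le s\le1$. It follows that $U_t\varphi$ converges exponentially to some $W_\varepsilon\in\mathcal X$ of integral one. Every $g\in\mathcal X$ of integral one has the same limit.

Convergence in $\mathcal X$ implies Hilbert–Schmidt convergence of the corresponding operators. The limit operator is therefore positive, and it is trace class by Fatou's lemma. Its trace is $\int W_\varepsilon=1$, so the convergence of density operators also holds in trace norm. Finally, states supported on finitely many Fock levels are dense and have Wigner functions in $\mathcal X$, and the evolution contracts the trace norm. $\Box$

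From now on,
$$T=\ell^3 .$$
Thus replacing $W_\varepsilon$ by $U_T\varphi$ causes a uniform error $O(e^{-c\ell^3})$. This is negligible in every estimate below.

We call a triple $(k,s,t)\in\Lambda\times\{\pm1\}\times(0,T)$ a *kick*, and we call $t$ its *age*. For kicks $(k_l,s_l,t_l)$ with $t_1<\dots<t_j$, define
$$X=\sum_le^{At_l}b_{k_l},\qquad \Xi(\tau)=\sum_{t_l>\tau}s_le^{A(t_l-\tau)}k_l,\qquad \Xi=\Xi(0),$$
$$\Gamma=\frac12\int_0^T\Xi(\tau)\cdot D\,\Xi(\tau)\,d\tau\ge0,\qquad \vartheta=\sum_{l<l'}s_l\,k_l\cdot e^{A(t_{l'}-t_l)}b_{k_{l'}} .$$

**Lemma 2.** *We have $U_T\varphi=\varphi+\sum_{j\ge1}\varepsilon^jW^{(j)}$, where*
$$W^{(j)}(x)=\sum_{k_l,s_l}\ \prod_{l=1}^j(-is_lc_{s_lk_l})\int_{0<t_1<\dots<t_j<T}e^{i\vartheta-\Gamma}\varphi(x-X)e^{i\Xi\cdot(x-X)}\,dt. \tag{6}$$
*In particular, $\|W^{(j)}\|_\infty\le(2QT)^j/j!$.*

*Proof.* Put
$$\psi_{y,\xi}(x)=\varphi(x-y)e^{i\xi\cdot(x-y)}=e^{-|\xi|^2/2}\varphi(x-y-i\xi).$$
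The identity $P_t\varphi(\cdot-w)=\varphi(\cdot-e^{At}w)$ extends analytically to complex $w$. Therefore
$$P_t\psi_{y,\xi}=\exp\Big(-\frac12\int_0^te^{A\tau}\xi\cdot De^{A\tau}\xi\,d\tau\Big)\psi_{e^{At}y,\,e^{At}\xi}.$$
Also,
$$e^{isk\cdot x}\psi_{y,\xi}(x-b_k)=e^{isk\cdot y}\psi_{y+b_k,\,\xi+sk}(x).$$
Applying these two rules to the Dyson integrand $P_{t_1}KP_{t_2-t_1}K\cdots P_{t_j-t_{j-1}}K\varphi$ gives (6). $\Box$

The series (6) will converge, in a suitable region, to the deformed exponential function
$$E(\zeta)=\sum_{j\ge0}e^{-\beta^2j^2/2}\frac{\zeta^j}{j!}. \tag{7}$$

**Lemma 3 (classical; see [15]).** *For $\beta>0$, the function $E$ is negative somewhere on the real axis.*

*Proof.* Let $q=e^{\beta^2}$ and $h(\zeta)=E(-\zeta)$. Then $h'(\zeta)=-q^{-1/2}h(\zeta/q)$. Suppose $h\ge0$ on $[0,\infty)$. Then $h$ is nonincreasing there, and integration over $[\zeta,q\zeta]$ gives
$$0\le h(q\zeta)\le h(\zeta)\big(1-q^{-1/2}(q-1)\zeta\big).$$
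Thus the entire function $h$ vanishes for all large $\zeta$, which contradicts $h(0)=1$. $\Box$

For $r\ge0$ and $v\ge0$, we also define
$$\varphi_r=(2\pi)^{-n}e^{-r^2/2},\qquad \chi(v)=\tfrac12r^2-\tfrac12(r-v)_+^2 .$$
The function $\chi$ is concave and nondecreasing, with $\chi(v)\le rv$, and
$$\varphi(x-X)\le\varphi_re^{\chi(|X|)}\qquad\text{for }|x|\ge r. \tag{8}$$
We use the abbreviation $\bar t=\min(t,1)$.

*Proof of Theorem 1.* Give the set of kicks the measure
$$d\mu_x=\varepsilon|c_k|\exp(x\cdot e^{At}b_k)\,dt. \tag{9}$$
Since $\varphi(x-X)\le\varphi(x)e^{x\cdot X}$, the terms of $\varepsilon^jW^{(j)}(x)/\varphi(x)$ are dominated by the $j$-fold product of $\mu_x$. If $|\mu_x|$ denotes the total mass, their sum is at most $|\mu_x|^j/j!$ in modulus.

*Step 1: the upper bound.* Let $r=(1-\eta)\ell/\beta$. For $|x|\le r$, we have $|\mu_x|\le C\varepsilon^\eta T\to0$. Hence $W_\varepsilon/\varphi\to1$ uniformly on this ball.

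For $|x|\ge r$, (8) and $|X|\le j\beta$ give $|U_T\varphi(x)|\le\varphi_r\exp(C\varepsilon^\eta T)$. Therefore $\mathcal N\le2\varphi_r$ for small $\varepsilon$. Letting $\eta\downarrow0$ gives the upper bound in (5).

*Step 2: the choice of a direction.* Fix $k\in\Lambda$ such that $b=b_k$ has length $\beta$. For $k'\in\Lambda$, let $h_{k'}(t)=b\cdot e^{At}b_{k'}$. By (2), these functions are strictly less than $\beta^2$ except at $(k',t)=(k,0)$, and they tend to zero as $t\to\infty$.

By analyticity, $h_k'<0$ on some interval $(0,t_0]$. For all small $\tau>0$, the value $h_k(\tau)$ exceeds the supremum of $h_{k'}(t)$ over the complement of $\{k\}\times[0,t_0)$. Let $u$ be the unit vector in the direction of $e^{A^T\tau}b$, and let $\beta'=u\cdot b$. Then, for some $c>0$ and all $t\ge0$,
$$u\cdot e^{At}b\le\beta'-c\bar t,\qquad u\cdot e^{At}b_{k'}\le\beta'-c\quad(k'\ne k). \tag{10}$$
In particular, $\omega=-u\cdot A(b+ik)$ has positive real part. Also, $\beta'\to\beta$ as $\tau\downarrow0$.

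*Step 3: summation of the series.* Let $r$ now be the large root of $\varepsilon e^{\beta'r}=r$, so that $r\sim\ell/\beta'$. Consider $x=ru+y$, with $y$ in a fixed bounded set.

By (10), $|\mu_x|$ is bounded. Moreover, for fixed $R$, the kicks with $k'\neq k$ or $t>R/r$ have mass at most
$$C\big(e^{-cR}+rTe^{-cr}\big). \tag{11}$$
Hence all terms containing such a kick contribute $O(e^{-cR})+o(1)$ to $U_T\varphi(x)/\varphi(x)$.

In the remaining terms, write $t_l=\tau_l/r$ with $\tau_l\le R$. For fixed $j$, the relation $k\cdot b=0$ shows that $\vartheta$ and $\Xi\cdot X$ are $O(1/r)$. So are $\Gamma$ and $X-jb$. The integrand of (6), divided by $\varphi(x)$, is therefore
$$(1+o(1))\,e^{-\beta^2j^2/2}\prod_{l=1}^j\exp\big[x\cdot(b+is_lk)+\tau_l\,u\cdot A(b+is_lk)\big]. \tag{12}$$
After summation over the signs, the leading expression is symmetric in the $\tau_l$, and its integral factorizes. The bound $C^j/j!$ permits summation over $j$. Letting first $\varepsilon\downarrow0$ and then $R\to\infty$, we obtain
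$$\frac{W_\varepsilon(x)}{\varphi(x)}=E\left(2\,\mathrm{Im}\,\frac{\varepsilon c_ke^{(b+ik)\cdot x}}{\omega r}\right)+o(1), \tag{13}$$
uniformly for bounded $x-ru$.

*Step 4: the lower bound.* The argument of $E$ in (13) equals
$$2|c_k/\omega|\,e^{b\cdot y}\sin(k\cdot y+\alpha_\varepsilon)$$
for some real $\alpha_\varepsilon$. The vectors $b$ and $k$ are nonzero and orthogonal. So this expression takes any prescribed real value at some $y$ which is bounded independently of $\varepsilon$.

By Lemma 3, there is thus a point $x=ru+O(1)$ with $W_\varepsilon(x)\le-c\varphi(x)$. Hence $\log\mathcal N\ge-r^2/2-O(r)$. Since $\beta'$ can be taken arbitrarily close to $\beta$, the theorem follows. $\Box$

Note that without the factors $e^{-\beta^2j^2/2}$, the sum (7) would be $e^\zeta>0$. Its first order truncation would nevertheless change sign. This is why all orders must be controlled.

## III. Quantum Systems with Periodic Uncertainties

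In this section, **we assume in addition that $D>0$**. This holds, for example, when every mode has its own loss channel. There is then a constant $\gamma>0$ with $\|e^{At}\|\le e^{-\gamma t}$, and $\Gamma\ge c\int|\Xi(\tau)|^2d\tau$.

Fix $k\ne0$, and put $b=b_k$ and $\sigma=|b|$. We consider $V=f(k\cdot\hat x)$, with $f$ in the set
$$\mathcal W=\{f\in C^1(\mathbb R;\mathbb R):\ f\text{ is }2\pi\text{-periodic and }f'\text{ is 1-Lipschitz}\}.$$
This describes a junction with an uncertain current–phase relation. With $z+z^*=k\cdot\hat x$, the perturbation $\varepsilon V$ has a bounded first derivative and satisfies the Lipschitz condition of [1] with $\delta_3=\varepsilon^2$.

Let $c_m$ be the Fourier coefficients of $f$, and put $a_m=|c_m|$. Parseval's identity gives $\sum m^4a_m^2\le1$. Hence
$$a_m\le m^{-2},\qquad \sum_{m\ge1}ma_m\le C. \tag{14}$$
Thus (3) holds uniformly on $\mathcal W$, once the irrelevant constant term is removed.

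**Theorem 2.** *Suppose that $A$ is Hurwitz and $D>0$. Let $f\in\mathcal W$ be non-constant, with degree $d=\sup\{m:a_m\ne0\}\le\infty$. Then $\mathcal N(\varepsilon)>0$ for all sufficiently small $\varepsilon>0$, and*
$$\lim_{\varepsilon\downarrow0}\frac{\log\mathcal N(\varepsilon)}{\ell^2}=-\frac1{2d^2\sigma^2},$$
*where the right side is zero if $d=\infty$.*

**Theorem 3.** *Suppose that $A$ is Hurwitz and $D>0$. There are $c,C,\varepsilon_0>0$, depending only on the nominal system and $k$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$\frac{c\,\varepsilon}{\log^2(1/\varepsilon)}\le\sup_{f\in\mathcal W}\mathcal N(\varepsilon)\le\frac{C\,\varepsilon}{\log^2(1/\varepsilon)} .$$

When $d=\infty$ there is no highest harmonic, so the proof of Theorem 1 does not apply. Instead, we find a radius at which single kicks dominate. This needs three further lemmas.

A kick with wave vector $\pm mk$, $m\ge1$, is said to have *harmonic* $m$. For each harmonic and age there are four choices of signs. Unless otherwise stated, the constants below depend only on the nominal system and $k$.

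**Lemma 4.** *Fix $j-1\ge0$ kicks whose harmonics have sum $S$. Add one kick of harmonic $m$ and age $t$. Let $I_m(x)$ be the maximum over its signs of $\int_0^Te^{-\Gamma}\varphi(x-X)\,dt$. There is a constant $C_0$ such that, for $m>C_0S$,*
$$I_m(x)\le C\big(m^{-2}+Te^{-cm^2}\big)\exp\Big[-\big(\big||x|-\sigma m\big|-\sigma S\big)_+\Big]. \tag{15}$$
*Furthermore, if $T\geq1$,*
$$\sum_{m\ge1}m^2I_m(x)\le CjT(1+S). \tag{16}$$

*Proof.* For $t-\bar t<\tau<t$, we have $|\Xi(\tau)|\ge(me^{-\|A\|}-S)|k|$. Hence $\Gamma\ge cm^2\bar t$ when $m>C_0S$, where $C_0=2e^{\|A\|}$. Also,
$$\big||X|-\sigma m\big|\le\sigma S+Cm\bar t.$$
Now use $\varphi(y)\le Ce^{-|y|}$ and $Cm\bar t\le cm^2\bar t/2+C'$, and integrate in $t$. This gives (15).

For general $m$, let $\delta(t)$ be the distance from $t$ to the set consisting of $0$ and the other ages. At $\tau=t$, the function $\Xi(\tau)$ jumps by a vector of length $m|k|$. So on one side of $t$ it has length at least $m|k|/2$, and it remains at least $cm$ in length for a time $\min(\delta(t),1)$. If this is the older side, then an older kick exists, so the interval in question lies in $[0,T]$.

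Hence $\Gamma\ge cm^2\min(\delta(t),1)$, which gives $I_m\le CjT/m^2$. Using this for $m\le C_0S$ and (15) for $m>C_0S$, we obtain (16). $\Box$

For $r\ge0$ and $m\geq1$, define
$$\lambda_m=m(m+r),\qquad w_m(r)=\frac{\varepsilon a_me^{\chi(\sigma m)}}{\lambda_m},\qquad w(r)=\max_{m\ge1}w_m(r).$$

**Lemma 5.** *There is a constant $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$, uniformly in non-constant $f\in\mathcal W$ and $r\ge\sqrt\ell$. At some point $x$ with $|x|\ge r$,*
$$\varepsilon W^{(1)}(x)\le-c_0\,w(r)\,\varphi_r .$$

*Proof.* Let $m_*$ attain the maximum $w=w(r)$. Put
$$R=\max(r,\sigma m_*),\qquad x_0=Rb/\sigma,\qquad k'=k/|k|^2.$$
All points $x_0+\theta k'$ have length at least $r$, since $k\cdot b=0$.

For $m\in\mathbb Z\setminus\{0\}$, let $J_m(t)$ be the integrand of (6) at $x_0$ for the single kick $(mk,+1,t)$. For this kick, $X=me^{At}b$ and $\Xi=me^{At}k$. Then
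$$g(\theta):=\varepsilon e^{\theta^2|k'|^2/2}W^{(1)}(x_0+\theta k')=2\varepsilon\sum_{m\ne0}\mathrm{Im}\Big[c_m\int_0^TJ_m(t)e^{(im+\eta_m(t))\theta}dt\Big],$$
where $im+\eta_m(t)=k'\cdot(X+i\Xi)$. In particular, $|\eta_m(t)|\le C|m|\bar t$.

For $m\ge1$, we have
$$|J_{\pm m}(t)|\le\varphi_r\exp\big[\chi(\sigma me^{-\gamma t})-cm^2\bar t\,\big]\le\varphi_r\exp\big[\chi(\sigma m)-c\lambda_m\bar t\,\big]. \tag{17}$$
The first inequality follows from (8) and $\Gamma\ge cm^2\bar t$. For the second, note that $m^2\ge c\lambda_m$ if $\sigma m\ge r/2$, while $\chi'\ge r/2$ on $[0,\sigma m]$ otherwise.

We isolate the harmonic $m_*$ using the probability density $\Delta(\theta)=(2\pi-|\theta|)_+/(4\pi^2)$. Its Fourier transform is $(\sin\pi\zeta/\pi\zeta)^2$, whose derivative vanishes at every integer. Hence, for $j\in\mathbb Z$ and $\eta\in\mathbb C$,
$$\int\Delta(\theta)e^{(ij+\eta)\theta}d\theta=\delta_{j0}+O\big(|\eta|^2e^{2\pi|\eta|}\big).$$

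Let $\hat g(j)=\int\Delta(\theta)g(\theta)e^{-ij\theta}d\theta$. For large $r$, the factor $e^{2\pi|\eta_m(t)|}$ is absorbed by the decay in (17). So replacing every $\eta_m$ by zero changes $\hat g(j)$ by at most
$$Cw\varphi_r\sum_{m\ge1}\lambda_mm^2\int_0^T\bar t^{\,2}e^{-c\lambda_m\bar t}dt\le Cw\varphi_r\sum_{m\ge1}\Big[\frac1{(m+r)^2}+T\lambda_mm^2e^{-c\lambda_m}\Big].$$
This is $o(w\varphi_r)$, because $r\ge\sqrt\ell$ and $T=\ell^3$. Therefore
$$\hat g(0)=o(w\varphi_r),\qquad \hat g(m_*)=-i\varepsilon c_{m_*}\int_0^T\big(J_{m_*}-\overline{J_{-m_*}}\big)dt+o(w\varphi_r). \tag{18}$$

Now let $m=m_*$. Then $J_m(0)=\varphi_re^{\chi(\sigma m)}$. Write $J_m(t)=J_m(0)e^{p(t)}$, with $p(0)=0$. The explicit form of $J_m$ and the bound $R\le C(m+r)$ give $|p'|,|p''|\le C\lambda_m$.

By (17), both $\mathrm{Re}\,p(t)$ and $\mathrm{Re}\,p'(0)t$ are at most $-c\lambda_mt$ on $[0,1]$. On that interval, therefore,
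$$|e^{p(t)}-e^{p'(0)t}|\le C\lambda_mt^2e^{-c\lambda_mt}.$$
Using (17) again for $t\ge1$, we obtain
$$\int_0^TJ_m\,dt=J_m(0)\big(-1/p'(0)+o(1/\lambda_m)\big).$$

Next we show that $J_{-m}$ is negligible. Fix $t_0>0$ such that $b\cdot e^{At}b\ge0$ on $[0,t_0]$. On this interval,
$$|J_{-m}(t)|\le(2\pi)^{-n}e^{-R^2/2}\le J_m(0)e^{-R\sigma m/2}\le J_m(0)e^{-c\lambda_m}.$$
For $t\ge t_0$, the final bound follows from (17). Hence $\int_0^T|J_{-m}|\,dt=o(J_m(0)/\lambda_m)$.

It now follows from (18) that $|\hat g(m_*)|\ge cw\varphi_r$. Let $g_0$ be the minimum of $g$ on $[-2\pi,2\pi]$. Then
$$|\hat g(m_*)|=\Big|\int\Delta\,(g-g_0)e^{-im_*\theta}d\theta\Big|\le\hat g(0)-g_0 .$$
Thus $g_0\le-cw\varphi_r$. Since $e^{\theta^2|k'|^2/2}$ is bounded on $[-2\pi,2\pi]$, the lemma follows. $\Box$

**Lemma 6.** *Fix $B>0$. Suppose that $r=r(\varepsilon)$ satisfies $r\ge\sqrt\ell$, $r=o(\ell)$ and $w(r)\le B$. Then*
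$$\sup_{|x|\ge r}\ \sum_{j\ge2}\varepsilon^j|W^{(j)}(x)|=o(\varphi_r).$$

*Proof.* In this proof, constants may depend on $B$. We split the terms of (6) into two groups.

*Terms containing a kick with $\sigma m\ge r$.* For such a harmonic, $w_m\le B$ gives $\varepsilon a_m\le Cm^2\varphi_r$. Mark one such kick, and sum over its harmonic and age using (16). Then sum over the other $j-1$ kicks, using (14) to handle the factor $1+S$. The total is at most
$$C\varphi_rT\sum_{j\ge2}\frac{j^2(C\varepsilon T)^{j-1}}{(j-1)!}=O(\varepsilon T^2)\varphi_r=o(\varphi_r).$$

*Terms in which every kick has $\sigma m<r$.* Assign to each such kick the *size* $v=\sigma me^{-\gamma t}<r$, so that $|X|\le\sum_lv_l$. Give these kicks the measure $d\mu=\varepsilon a_me^{\chi(v)}dt$. Put $v_*=\ell/(2r)$, which tends to infinity. We claim that
$$\mu\{v\le v_*\}\le C\sqrt\varepsilon\,T,\qquad \mu\{v_*<v\le U\}\le CU^4\quad(U\ge v_*). \tag{19}$$

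The first bound follows from $\chi(v)\le rv$. For the second, we use $\varepsilon a_m\le Cmr\,e^{-\chi(\sigma m)}$ and $|dt|=|dv|/(\gamma v)\le|dv|/\gamma$.

- If $U\ge r/2$, each harmonic contributes at most $Cmr^2$. The sum over $m<r/\sigma$ is at most $Cr^4\le CU^4$.
- If $U<r/2$, then $\chi(\sigma m)-\chi(v)\ge(\sigma m-v)r/4$ for $v\le\min(U,\sigma m)$. Each harmonic then contributes at most $Cme^{-(\sigma m-U)_+}$, and the sum is at most $CU^2$.

This proves (19).

For $0\le v,v'\le r$, we have
$$\chi(v+v')-\chi(v)=\int_0^{v'}(r-v-s)_+\,ds\le\Big(1-\frac vr\Big)\chi(v')\le\chi(v')-\frac{vv'}2 .$$
Mark a kick of largest size $v$. By concavity,
$$\chi\Big(\sum_lv_l\Big)\le\chi(v)+\sum_{l\text{ unmarked}}\Big(\chi(v_l)-\frac{vv_l}2\Big).$$
By (19), each unmarked kick thus carries total weight
$$\nu(v)=\int_{v'\le v}e^{-vv'/2}d\mu\le C\sqrt\varepsilon\,T+C\,\mathbf 1_{v>v_*}\,v^4e^{-vv_*/2}.$$
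This tends to zero uniformly in $v$. By (8) and (19), the terms of this group with $j\ge2$ sum to at most
$$\varphi_r\int\big(e^{\nu(v)}-1\big)d\mu\le C\varphi_r\Big[\sqrt\varepsilon\,Tr^4+\sum_{N\ge\lfloor v_*\rfloor}(N+1)^8e^{-Nv_*/2}\Big]=o(\varphi_r).\qquad\Box$$

*Proof of Theorem 2.* If $d<\infty$, the result is Theorem 1 with $\beta=d\sigma$. So suppose $d=\infty$, and put $B=3/c_0$.

The function $w(r)$ is continuous and unbounded on $[0,\infty)$, and $w(r)\le\varepsilon e^{r^2/2}$. Hence, for small $\varepsilon$, we can choose $r$ with $w(r)=B$, and then $r\ge\sqrt\ell$.

Fix $m$ with $a_m\ne0$. Once $r\ge\sigma m$, the inequality $w_m(r)\le B$ reads
$$\sigma mr-\tfrac12\sigma^2m^2\le\ell+\log\big(Bm(m+r)/a_m\big).$$
Thus $\limsup r/\ell\le1/(\sigma m)$. Since $m$ can be arbitrarily large, $r=o(\ell)$.

At the point $x$ given by Lemma 5, Lemmas 1, 2 and 6 now yield
$$W_\varepsilon(x)\le\varphi_r-3\varphi_r+o(\varphi_r).$$
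Therefore $\mathcal N\ge\varphi_r=e^{-o(\ell^2)}$ for all small $\varepsilon$. Since $\mathcal N$ is bounded, the limit is zero. $\Box$

*Proof of Theorem 3.* By Lemmas 1 and 2,
$$W_\varepsilon=\varphi+\varepsilon W^{(1)}+O(\varepsilon^2T^2), \tag{20}$$
uniformly in $x$ and $f\in\mathcal W$. By (14), and by (15) with $S=0$,
$$|W^{(1)}(x)|\le C\sum_{m\ge1}m^{-2}\big(m^{-2}+Te^{-cm^2}\big)e^{-||x|-\sigma m|}\le C\big[(1+|x|)^{-4}+Te^{-|x|}\big].$$
If $|x|\le\sqrt\ell$, then $\varphi(x)\ge c\sqrt\varepsilon$, and so $W_\varepsilon(x)>0$. If $|x|\ge\sqrt\ell$, then $|W^{(1)}(x)|\le C/\ell^2$. This proves the upper bound.

For the lower bound, take
$$m=\lceil2\sqrt\ell/\sigma\rceil,\qquad f(\theta)=m^{-2}\cos m\theta,\qquad r=\sigma m.$$
Then $w(r)\varphi_r\ge c\varepsilon/m^4\ge c\varepsilon/\ell^2$, whereas $\varphi(x)\le\varepsilon^2$ for $|x|\ge r$. The result follows from Lemma 5 and (20). $\Box$

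## IV. Illustrative Example

We apply the results to the junction and cavity model of [1], with a variable Josephson energy $\varepsilon$. In this section, $a_1,a_2$ denote annihilation operators, $q_2=(a_2+a_2^*)/\sqrt2$, and $p_2$ is the conjugate momentum. The Hamiltonian is
$$H=\omega_1a_1^*a_1+\omega_2a_2^*a_2+g(a_1a_2+a_1^*a_2^*)-\varepsilon\cos q_2 .$$
Each mode is damped at rate $\kappa>2|g|$ by a bath with mean occupation $\bar n$. Then $A$ is Hurwitz and $D>0$. The example in [1] has $\kappa=16$, $g=-1/4$ and $\bar n=0$.

In the original quadratures, $\sigma^2=\frac14(\Sigma^{-1})_{p_2p_2}$. The nominal invariant state is determined by $\nu=\langle a_j^*a_j\rangle+\frac12$, which is the same for both modes, and $s=\langle a_1a_2\rangle$. These satisfy
$$(\kappa+i\omega_1+i\omega_2)s=-2ig\nu,\qquad \kappa\big(\nu-\bar n-\tfrac12\big)=-2g\,\mathrm{Im}\,s .$$
Hence $\nu-|s|^2/\nu=\bar n+\frac12$. By the Schur complement formula, the block of $\Sigma^{-1}$ for the second mode is $(\nu-|s|^2/\nu)^{-1}I$. Therefore $\sigma^2=1/(4\bar n+2)$, and Theorem 1 gives
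$$\min_xW_\varepsilon(x)=-\exp\big[-(2\bar n+1+o(1))\log^2(1/\varepsilon)\big].$$

The leading exponent does not depend on $\kappa$, $g$, $\omega_1$ or $\omega_2$. Thus, for any fixed damping and temperature, every sufficiently weak junction has a Wigner negative invariant state.

For the pure cosine, the negativity is smaller than any power of $\varepsilon$. If the current–phase relation is instead only known to be $\varepsilon$-Lipschitz, Theorem 3 gives the guaranteed bound $W_\varepsilon\ge-C\varepsilon/\log^2(1/\varepsilon)$. A single harmonic of order $\sqrt{\log(1/\varepsilon)}$ attains this bound up to a constant factor.

These statements are asymptotic. They do not decide the sign at the particular value $\varepsilon=1$ used in [1].
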